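# Leap and Mag for Every $k$: Constructions and Obstructions for Homogeneous Narayana Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Cainelli, Luccioli, Iraci, D'Adderio and Paolini used machine learning to find two statistics on noncrossing partitions, *leap* and *mag*, that pair with their *skip* statistic to give the $q,t$-Narayana polynomials $N_{n,3}(q,t)$. Both are $h$-homogeneous: translating a partition by one unit adds a constant $h$. We determine how far this extends, in their refined setting, for every $k\ge2$. An $h$-homogeneous partner of skip exists if and only if $1\le h\le k-1$. We realize the two extreme degrees by explicit extensions of leap and mag, obtaining new combinatorial interpretations of $N_{n,k}(q,t)$. Both extensions are linear, up to bounded error, once the pattern of the non-singleton blocks is fixed. We prove that an $h$-homogeneous partner can be linear in this sense only if $h$ divides $k-1$, and can be linear with integer coefficients only if $h=1$. Thus, when $k-1$ is prime, leap and mag realize the only two degrees possible for a linear homogeneous partner.

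## 1 Introduction

A formula discovered in the first nontrivial case of a problem may be the beginning of a general construction, or an accident of low dimension. The same holds for the structural assumptions that guided its discovery. Telling the two apart matters for automated search, since an assumption that helps in one case may exclude every solution in the next.

We study this question for the *skip-pairing benchmark* of Cainelli et al. [5]. The task is to find a statistic on the noncrossing partitions $\mathsf{NC}(n,k)$ whose joint distribution with skip is $N_{n,k}(q,t)$. For $k=3$, they required the statistic to increase by a constant $h$ under translation, and observed that $h$ must be $1$ or $2$. Their search returned leap for $h=1$ and mag for $h=2$. The formula for mag contains a rounded division by $2$. They identify new interpretations for $k\ge4$ as a main challenge, and report that their methods found no interpretable solution for $k=4$.

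Our contributions, for every $k\ge2$ and in the refined form of the benchmark, are the following.

- **We extend mag and leap to all $k$**, as explicit homogeneous partners of skip of degrees $k-1$ and $1$ (Theorems 4.1 and 4.3). The division in mag is explained by a bounce path whose speed depends on the nesting depth.
- **We connect mag to the classical bounce statistic.** Every infinite word in two letters gives an interpretation of $N_{n,k}(q,t)$. An alternating word gives bounce, and a constant word gives mag (Theorem 4.2).
- **We determine all degrees of homogeneity.** They are exactly $1,\dots,k-1$. For fixed $k$, each is attained by a formula with finitely many affine cases, although we do not exhibit this formula for the intermediate degrees (Theorem 5.1).
- **We prove a limit on the simplicity of such formulas.** If one linear expression per pattern describes an $h$-homogeneous partner, even with error $o(n)$, then $h$ divides $k-1$. If its coefficients are integers, then $h=1$ (Corollary 5.3).

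All proofs are in the appendices.

## 2 Related Work

**Interpretations of Narayana polynomials.** Dukes and Le Borgne [11] defined these polynomials using area and an analogue of Haglund's bounce statistic [12]. Aval et al. [1] introduced dinv and proved the $q,t$-symmetry, and D'Adderio and Iraci [10] gave further models. The closest work is [5], whose program is continued in [6]. The notions of skip and homogeneity, and the case $k=3$ of leap and mag, are due to [5]. That paper also pairs skip with a statistic *mingarc* for all $k$. For $k=3$, mingarc is the mirror image of their statistic *skew*, which is not homogeneous. Our extension of leap modifies a statistic of dinv type. We know of no earlier version of our extension of mag. Large families of equidistributed statistics appear for integer partitions in [15].

**Bijections and obstructions.** Hawkes [14] and Baek et al. [3] recently proved the $q,t$-Catalan symmetry bijectively, using the involution principle. An automata-theoretic obstruction for exchanging maps is given in [2]. Our obstruction concerns the statistics themselves.

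**Methods.** Scaling limits of $q,t$-Catalan polynomials were studied by Cavey [7]. Our limit leads to linear images of a uniform simplex, which are the B-splines of Curry and Schoenberg [9]. Our existence theorem uses Haiman's work on Hilbert schemes [13] and a theorem of Cluckers and Halupczok on Presburger arithmetic [8].

## 3 $q,t$-Combinatorics Setup

### 3.1 Narayana Polynomials

Throughout, $K=k-1$ and $M=n-k$. A *parallelogram polyomino* in $\mathsf{PP}(M+1,k)$ consists of two north-east lattice paths from $(0,0)$ to $(M+1,k)$ with no other common point. We call the upper path the *ceiling* and the lower path the *floor*. The *area* is the number of enclosed cells minus $n$.

The bounce path begins with one east step. It then alternately travels north to the ceiling and east to the floor. Label each step by the number of east-north turns before it. The *bounce* is the sum of the labels minus $n$, and

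$$N_{n,k}(q,t)=\sum_{P\in\mathsf{PP}(M+1,k)}q^{\operatorname{area}(P)}t^{\operatorname{bounce}(P)}.$$

We use two results of [1] (see also [10]):

$$N_{n,k}(q,t)=N_{n,k}(t,q),\qquad N_{n,k}(q,t)=\langle\Delta_{\mathsf h_M}\mathsf e_k,\mathsf e_k\rangle. \tag{1}$$

The second, written in the standard notation for Delta operators, is needed only in Appendix C.

### 3.2 Noncrossing Partitions

Let $\mathsf{NC}(n,k)$ be the set of noncrossing partitions of $\{1,\dots,n\}$ with $M+1$ blocks. We omit singletons when writing a partition. An *arc* joins two consecutive elements of a block, so there are $K$ arcs. An arc $(i,j)$ is *to the right* of a block $\beta$ if $\max\beta<i$.

The *depth* of an element $v$ is the number of arcs $(i,j)$ with $i<v<j$. It is constant on blocks, so blocks and their arcs also have a depth. The skip statistic is

$$\operatorname{skip}(\pi)=\sum_{\beta\in\pi}(\max\beta-\min\beta-|\beta|+1)=\sum_{v=1}^n\operatorname{depth}(v).$$

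Let $v_1<\dots<v_r$ be the elements of the non-singleton blocks, and set $v_0=0$ and $v_{r+1}=n+1$. The *pattern* of $\pi$ is the partition induced on the indices $1,\dots,r$. The $i$-th *gap* consists of the $g_i=v_{i+1}-v_i-1$ singletons between $v_i$ and $v_{i+1}$.

### 3.3 Problem Formulation

**Definition 3.1.** Fix $k\ge2$. A statistic $f\colon\bigcup_n\mathsf{NC}(n,k)\to\mathbb N$ is a *partner* of skip if it is unchanged by appending a singleton at the right end, and

$$\sum_{\pi\in\mathsf{NC}(n,k)}q^{\operatorname{skip}(\pi)}t^{f(\pi)}=N_{n,k}(q,t)\qquad\text{for all }n\ge k.$$

It is *$h$-homogeneous* if it increases by $h$ under *translation*, which adds $1$ to every element and inserts the singleton $\{1\}$.

Partners are the solutions of the refined benchmark of [5] on its whole infinite domain. We consider two notions of simplicity.

**Definition 3.2.** A partner $f$ is *linear* if, on each pattern,

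$$f=\lambda_1v_1+\dots+\lambda_rv_r+O(1),$$

with real coefficients depending only on the pattern. It is *integer-linear* if these coefficients are integers. It has a *closed form* if it is given by finitely many affine functions of the arc endpoints, with the cases specified by linear inequalities and congruences.

The statistics leap, skew and mag of [5] are all linear, and the first two are integer-linear.

## 4 Extending the Atlas to Every $k$

### 4.1 The Mag Statistic

Let $c_1<\dots<c_{M+1}=n$ be the block maxima of $\pi$. Start with $p_0=0$. While $p_s<n$, put

$$p_{s+1}=c_r,\qquad\text{where }r=\#\{\text{block minima}\le p_s+1\}. \tag{2}$$

This sequence increases strictly until it reaches $n$. Define

$$\operatorname{mag}(\pi)=\sum_{s\ge1}\#\{v>p_s: v\text{ is not a block maximum}\}.$$

For example, $29\mid467\in\mathsf{NC}(9,4)$ has minima $1,2,3,4,5,8$ and maxima $1,3,5,7,8,9$. Its sequence is $0,1,3,7,9$, so its mag is $3+2+0+0=5$.

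**Theorem 4.1.** *For every $k\ge2$, mag is a linear, $(k-1)$-homogeneous partner of skip. If the $i$-th gap has $\delta_i$ arcs above it and $j_i$ arcs to its right, then*

$$\operatorname{mag}(\pi)=\sum_i\frac{j_i}{\delta_i+1}\,g_i+O_k(1). \tag{3}$$

**The case $k=3$.** Write the arcs as $(a,b)$ and $(c,d)$ with $a<c$, allowing $b=c$. The terms $p_s=1,\dots,a-1$ contribute $2$ each. The terms contributing $1$ are $a+1,a+3,\dots$ below $\min(b,c)$, followed by $b,\dots,c-1$ if $b<c$. Hence

$$\operatorname{mag}=a+c-2-\left\lceil\frac{\min(b,c)-a}{2}\right\rceil.$$

For $b\le c$ this is exactly the formula of [5]. For nested arcs it is their formula with $c$ in place of $b$. A correction is needed in that case: read literally, the printed formula assigns the monomial $q^2t$ to $14\mid23$, and this monomial does not occur in $N_{4,3}$.

### 4.2 From Bounce to Mag

Encode $\pi$ by a ceiling and a floor whose steps are numbered $0,\dots,n$:

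- step $i$ of the ceiling is east exactly when $i$ is a block maximum;
- step $i$ of the floor is east exactly when $i+1$ is a block minimum.

At *time* $p$, meaning just after step $p$, the floor is displaced from the ceiling by $(d(p),-d(p))$. Here the *width* is

$$d(p)=\#\{\text{minima}\le p+1\}-\#\{\text{maxima}\le p\}.$$

From a time $p<n$ we allow two moves.

- **Move $V$.** Advance until the ceiling has made $d(p)$ more east steps. The cost is the number of north steps that remain in the ceiling.
- **Move $H$.** Advance until the floor has made $d(p)$ more north steps. The cost is the number of east steps that remain in the floor.

Geometrically, $V$ crosses the polyomino vertically and $H$ crosses it horizontally. Given an infinite word $w$ in $V$ and $H$, start at time $0$ and perform its moves until time $n$. Let $\operatorname{bounce}_w(\pi)$ be the total cost.

**Theorem 4.2.** *For every infinite word $w$ and all $n\ge k\ge1$,*

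$$\sum_{\pi\in\mathsf{NC}(n,k)}q^{\operatorname{skip}(\pi)}t^{\operatorname{bounce}_w(\pi)}=N_{n,k}(q,t).$$

*The word $VHVH\cdots$ gives bounce, and the word $VVV\cdots$ gives mag.*

The proof shows that the two moves induce commuting operators on generating functions.

### 4.3 The Leap Statistic

For a block $\beta$ of depth $\delta$, let $\rho(\beta)$ count the arcs of depth $\delta$ or $\delta-1$ to its right. Let $b_0$ be the number of arcs of depth $0$. Define

$$\operatorname{leap}(\pi)=\sum_{\beta\in\pi}\omega(\beta),\qquad
\omega(\beta)=\begin{cases}b_0+1-\rho(\beta)&\text{if }\beta\text{ has depth }0\text{ and }\rho(\beta)>0,\\ \rho(\beta)&\text{otherwise.}\end{cases}$$

For $k=3$, in the notation above, this gives $c-2+\max(0,c-b)$, the leap of [5].

**Theorem 4.3.** *For every $k\ge2$, leap is an integer-linear, $1$-homogeneous partner of skip.*

## 5 The Limits of Homogeneity

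### 5.1 Which Degrees Occur

**Theorem 5.1.** *Let $k\ge2$ and $h\in\mathbb Z$. An $h$-homogeneous partner of skip exists if and only if $1\le h\le k-1$. For each such pair $(k,h)$, some such partner has a closed form.*

### 5.2 An Obstruction to Linear Formulas

A *rainbow* is a partition whose non-singleton blocks are the nested pairs $\{v_j,v_{2K+1-j}\}$, for $1\le j\le K$. On this single pattern, a linear partner has very little freedom.

**Theorem 5.2.** *Let $k\ge2$, and let $f$ be a partner of skip, not necessarily homogeneous. Suppose that*

$$f=s_0g_0+\dots+s_{2K-1}g_{2K-1}+o(n) \tag{4}$$

*uniformly on the rainbows of $\mathsf{NC}(n,k)$, for real constants $s_i$. Put $s_{2K}=0$. Then $s_K=0$, and the $2K$ ratios $s_i/|K-i|$ with $i\ne K$ are a rearrangement of*

$$1,\ \tfrac12,\ \dots,\ \tfrac1K,\ \underbrace{0,\dots,0}_{K}.$$

Every linear partner satisfies (4), with $s_i=\lambda_{i+1}+\dots+\lambda_{2K}$. On the first $K$ gaps, mag has the ratios $1,\frac12,\dots,\frac1K$, and leap has the same ratios in reverse order.

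**Corollary 5.3.** *If an $h$-homogeneous partner satisfies (4), then $h$ divides $k-1$. If also $h\ge2$, then some $s_i$ equals $j/(k-1)$ for an integer $0<j<k-1$. Consequently:*

1. *an integer-linear $h$-homogeneous partner exists if and only if $h=1$;*
2. *when $k-1$ is prime, a linear $h$-homogeneous partner exists if and only if $h\in\{1,k-1\}$.*

Table 1 collects the results.

| Degree $h$ | Closed form | Linear | Integer-linear |
|---|---|---|---|
| $h=1$ | yes | yes (leap) | yes (leap) |
| $h=k-1\ge2$ | yes | yes (mag) | no |
| $1<h<k-1$, $h$ does not divide $k-1$ | yes | no | no |
| $1<h<k-1$, $h$ divides $k-1$ | yes | open | no |

*Table 1: Existence of $h$-homogeneous partners of skip. For all other $h$, no such partner exists.*

## 6 Conclusions and Future Directions

Leap and mag are both cases of constructions valid for every $k$, and the fractional coefficient in mag is forced by its linearity and its degree. The first new behavior appears at $k=4$. A search for a $2$-homogeneous partner has solutions, but none is linear. A search for a linear $3$-homogeneous partner must allow division by $3$.

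Two questions remain open. Our proof of Theorem 5.1 gives no short formula for $1<h<k-1$, and a combinatorial construction would be valuable. We also do not know whether divisibility suffices for linearity. The first undecided case is $(k,h)=(5,2)$.

## Appendix A: Proofs of the Pairings

We write ${a\brack b}$ for the Gaussian binomial coefficient in $q$, with ${-1\brack0}=1$.

### A.1 From Noncrossing Partitions to Polyominoes

**Proposition A.1.** *The encoding of Section 4.2 is a bijection $\mathsf{NC}(n,k)\to\mathsf{PP}(M+1,k)$. It sends skip to area and $\operatorname{bounce}_{VHVH\cdots}$ to bounce. Moreover, $\operatorname{bounce}_{VVV\cdots}=\operatorname{mag}$.*

*Proof.* For $p<n$, the width $d(p)$ counts the blocks with $\min\beta\le p+1\le\max\beta$, so it is positive. Since $d(n)=0$, the two paths bound a polyomino.

Conversely, a polyomino prescribes the sets of minima and maxima. Scan $i=1,\dots,n$ with a stack of blocks. Push a new block if $i$ is a minimum, add $i$ to the top block, and pop that block if $i$ is a maximum. When $i$ is added, the stack holds $d(i-1)\ge1$ blocks, and at the end it is empty. The result is noncrossing, and adding $i$ to any lower block would create a crossing. So the encoding is a bijection.

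The segment joining the two paths at time $p$ crosses $d(p)$ cells, and each cell is crossed by exactly one such segment. Thus

$$\operatorname{area}=\sum_{p=0}^{n-1}(d(p)-1)=\sum_\beta(\max\beta-\min\beta+1)-n=\operatorname{skip}.$$

A move $V$ from time $p$ ends when the ceiling first reaches the column of the floor point at time $p$. A move $H$ ends when the floor first reaches the row of the ceiling point. Alternating moves therefore trace the bounce path, starting from $(1,0)$. The cost of a pair $VH$ is the number of north steps plus the number of east steps left in the bounce path at the floor point reached. A move ending at time $n$ costs $0$. So the total cost is the sum, over all east-north turns except the first, of the number of later steps. The first turn has $n$ later steps, so this total is the bounce.

Finally, a move $V$ from time $p$ ends at the $r$-th east step of the ceiling, where

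$$r=\#\{\text{maxima}\le p\}+d(p)=\#\{\text{minima}\le p+1\}.$$

This is rule (2), and the remaining north steps of the ceiling are the remaining non-maxima. ∎

### A.2 The Two Moves Commute

A *tail* of width $d\ge0$ is a pair of north-east paths of equal length, in which the floor starts at displacement $(d,-d)$ from the ceiling, and the paths meet exactly at their last point. For $d=0$ both paths are empty. The moves make sense on tails. Give a tail the weight

$$x^{\#\text{north steps of the ceiling}}\;z^{\#\text{east steps of the floor}}\;q^{\sum(\text{width}-1)}\;t^{\text{total cost under }w},$$

where the sum runs over the widths before each step. Let $W^w_d(x,z)$ be the total weight of the tails of width $d$. Then $W_0^w=1$. Deleting step $0$ from the two paths of each polyomino gives

$$W^w_1(x,z)=\sum_{n\ge k\ge1}x^{k-1}z^{n-k}\sum_{\pi\in\mathsf{NC}(n,k)}q^{\operatorname{skip}(\pi)}t^{\operatorname{bounce}_w(\pi)}. \tag{5}$$

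Consider all sequences $W=(W_d)_{d\ge0}$ in $\mathbb Z[q,t][[x,z]]$ with $W_0=1$. Define two operators on them by setting, for $d\ge1$,

$$(\mathcal VW)_d=\sum_{c\ge d}\sum_{e\ge0}q^{\binom d2+\binom e2}{c-1\brack d-1}{c\brack e}\,x^{c-d}z^e\,W_e(tx,z),$$

$$(\mathcal HW)_d=\sum_{c\ge d}\sum_{e\ge0}q^{\binom d2+\binom e2}{c-1\brack d-1}{c\brack e}\,z^{c-d}x^e\,W_e(x,tz).$$

If $\tau$ exchanges $x$ and $z$, then $\mathcal H=\tau\mathcal V\tau$.

**Proposition A.2.** *For every word $w$, we have $W^{Vw}=\mathcal VW^w$ and $W^{Hw}=\mathcal HW^w$.*

*Proof.* Suppose that a move $V$ from width $d$ lasts $c$ steps. The ceiling makes its last step east, and $d-1$ other east steps at arbitrary positions in $\{1,\dots,c-1\}$. The floor makes some number $e$ of east steps at arbitrary positions in $\{1,\dots,c\}$. Before step $i$, the width minus one equals

$$\#\{\text{non-final east steps of the ceiling at positions}\ge i\}+\#\{\text{east steps of the floor at positions}<i\}.$$

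This is nonnegative, so every choice of positions is allowed.

Sum over $i$. A non-final east step of the ceiling at position $j$ contributes $j$, and an east step of the floor at position $j$ contributes $c-j$. The two choices of positions thus have generating functions $q^{\binom d2}{c-1\brack d-1}$ and $q^{\binom e2}{c\brack e}$.

What remains is an arbitrary tail of width $e$. The move costs one for each north step of its ceiling, which replaces $x$ by $tx$. This proves the first identity. The second follows by reflecting tails in the diagonal. ∎

**Proposition A.3.** *The operators $\mathcal V$ and $\mathcal H$ commute.*

*Proof.* For $a,c\ge1$, the $q$-Vandermonde identity gives

$$\sum_{e\ge1}q^{e(e-1)}{c\brack e}{a-1\brack e-1}={c+a-1\brack a}.$$

Substituting the definition of $\mathcal H$, we obtain for $c\ge1$

$$\sum_{e\ge0}q^{\binom e2}{c\brack e}z^e(\mathcal HW)_e
=\sum_{a\ge0}{c+a-1\brack a}z^a\sum_{\ell\ge0}q^{\binom\ell2}{a\brack\ell}x^\ell\,W_\ell(x,tz), \tag{6}$$

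where the term $e=0$ matches the term $a=0$. Replace $x$ by $tx$ in (6) and insert the result in the definition of $\mathcal V$. With $c=d+i$ and $a=\ell+j$, the three Gaussian coefficients combine:

$$(\mathcal V\mathcal HW)_d=\sum_{i,j,\ell\ge0}q^{\binom d2+\binom\ell2}\frac{[d-1+i+j+\ell]_q!}{[d-1]_q!\,[i]_q!\,[j]_q!\,[\ell]_q!}\;x^iz^j(txz)^\ell\,W_\ell(tx,tz).$$

This operator commutes with $\tau$. Hence $\mathcal H\mathcal V=\tau(\mathcal V\mathcal H)\tau=\mathcal V\mathcal H$. ∎

*Proof of Theorem 4.2.* Suppose that two sequences agree in all total degrees below $r$ in $x,z$. Their images under either operator then agree in degrees below $r+1$, because each term with $e\ge1$ carries a factor $z$ or $x$. In particular, each operator has at most one fixed point.

By Proposition A.2, the sequence $W^*=W^{VVV\cdots}$ is fixed by $\mathcal V$. By Proposition A.3, so is $\mathcal HW^*$. Therefore $\mathcal HW^*=W^*$.

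For any $w$ and $r$, the sequence $W^w$ is the image of some sequence under a product of $r$ of these operators. That product fixes $W^*$, so $W^w$ and $W^*$ agree in degrees below $r$. Thus $W^w=W^*$, and (5) does not depend on $w$. By Proposition A.1, its coefficients for the alternating word are the polynomials $N_{n,k}(q,t)$. ∎

### A.3 The Mag Statistic

*Proof of Theorem 4.1.* Theorem 4.2 gives the joint distribution with skip.

Appending a singleton extends the sequence (2) by the term $n+1$ and creates no non-maximum, so mag is unchanged. Translation changes the sequence $0,p_1,p_2,\dots$ into $0,1,p_1+1,p_2+1,\dots$. The new term $1$ contributes $K$ and the other contributions are unchanged. So mag is $K$-homogeneous.

It remains to prove (3). Every width is at most $K+1$, so a move $V$ lasts at most $2K+1$ steps. If $p+1,\dots,p+\delta_i+1$ all lie in the $i$-th gap, then $d(p)=\delta_i+1$, and the move from $p$ ends at $p+\delta_i+1$. Hence the gap contains $g_i/(\delta_i+1)+O_k(1)$ of the times $p_s$, and each contributes $j_i$. At most $2K$ positive times lie outside the gaps, and each contributes at most $K$. ∎

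### A.4 The Leap Statistic

*Proof of Theorem 4.3.* We first recover a sum formula of the kind used in [1]. The sequence $\tau W^*$ is fixed by $\mathcal H$, so $\tau W^*=W^*$. Put

$$U_c(x,z)=\sum_{e\ge0}q^{\binom e2}{c\brack e}z^eW^*_e(x,z).$$

Then $U_0=1$ and $U_1=1+zW_1^*$, and (6) becomes

$$U_c(x,z)=\sum_{a\ge0}{c+a-1\brack a}z^a\,U_a(tz,x).$$

Iterating from $c=1$ and extracting the coefficient of $x^Kz^{M+1}$ gives

$$N_{n,k}(q,t)=\sum\ \prod_{\delta\ge0}t^{\delta(a_\delta+b_\delta)}{a_\delta+b_\delta-1\brack b_\delta}{b_\delta+a_{\delta+1}-1\brack a_{\delta+1}}. \tag{7}$$

The sum is over sequences $(a_0,b_0,a_1,b_1,\dots)$ of nonnegative integers with $\sum a_\delta=M+1$ and $\sum b_\delta=K$, in which no positive term follows a zero.

Now consider the partitions with $a_\delta$ blocks and $b_\delta$ arcs of each depth $\delta$. They have $a_\delta+b_\delta$ elements of depth $\delta$, so their skip is $\sum\delta(a_\delta+b_\delta)$. Every block of depth $\delta+1$ lies under exactly one arc of depth $\delta$. Such a partition is therefore specified by two independent choices for each $\delta$, with blocks and arcs ordered from left to right.

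1. *Distribute the $b_\delta$ arcs among the $a_\delta$ blocks of depth $\delta$.* An arc of the $r$-th block is to the right of $r-1$ of these blocks. The resulting contribution to $\sum\rho(\beta)$ has generating function ${a_\delta+b_\delta-1\brack b_\delta}_t$.
2. *Distribute the $a_{\delta+1}$ blocks among the $b_\delta$ arcs of depth $\delta$.* A block under the $r$-th arc has $b_\delta-r$ of these arcs to its right. This contribution has generating function ${b_\delta+a_{\delta+1}-1\brack a_{\delta+1}}_t$.

For $\delta=0$, the first choice is equivalent to the multiset of values of $\rho$ on the first $a_0-1$ blocks, the last block having $\rho=0$. This is an arbitrary multiset of size $a_0-1$ from $\{0,\dots,b_0\}$. Passing from $\rho$ to $\omega$ permutes $\{0,\dots,b_0\}$, so it preserves the generating function. Comparing with (7), the pair (skip, leap) has distribution $N_{n,k}(t,q)$, which equals $N_{n,k}(q,t)$ by (1).

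Finally, $\omega$ depends only on the pattern, both on the non-singleton blocks and on the singletons of a given gap. So on each pattern leap is an affine function of the $g_i$ with integer coefficients. The coefficient is $1$ on the first gap, since $b_0\ge1$, and $0$ on the last. This proves the remaining claims. ∎

## Appendix B: Proof of the Obstruction

*Proof of Theorem 5.2.* We compare $f$ with leap on partitions of large skip.

**Large skip forces a rainbow.** Let $\ell_1<\dots<\ell_K$ be the left endpoints of the arcs, and $r_1<\dots<r_K$ the right endpoints. Since $\operatorname{skip}=\sum_j(r_j-\ell_j-1)$, we have

$$u:=KM-\operatorname{skip}(\pi)=\sum_{j=1}^K(\ell_j-j)+\sum_{j=1}^K(n-K+j-r_j).$$

All the summands are nonnegative. If $n\ge u+2K$, it follows that $r_1-\ell_K\ge n-2K+1-u>0$. Then every left endpoint precedes every right endpoint, so $\pi$ is a rainbow.

On a rainbow, the displayed identity reads $u=\sum_{i\ne K}|K-i|\,g_i$. Conversely, every nonnegative solution of this equation determines a rainbow, because

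$$g_K=n-2K-\sum_{i\ne K}g_i\ge n-2K-u\ge0.$$

Thus, for $n\ge u+2K$, the partitions of skip $KM-u$ correspond bijectively to

$$G_u=\Big\{(g_i)_{i\ne K}\in\mathbb N^{2K}:\ \sum_{i\ne K}|K-i|\,g_i=u\Big\}.$$

By Theorem 4.3, $f$ and leap are equidistributed on this set. On a rainbow, the definition of leap gives

$$\operatorname{leap}=g_0+\dots+g_{K-1}.$$

For $u=0$ there is one partition, so $f=0$ on it. Its only nonempty gap is $g_K=n-2K$, and letting $n\to\infty$ in (4) gives $s_K=0$.

**The limiting distribution.** Take $n=u+2K$, choose a point of $G_u$ uniformly, and let $u\to\infty$. The vector $(|K-i|\,g_i/u)_{i\ne K}$ converges in distribution to a uniform point $\theta$ of the simplex $\{\theta_i\ge0,\ \sum\theta_i=1\}$. Indeed, $g_{K-1}$ has coefficient $1$ in the equation of $G_u$. Eliminating it identifies $G_u$ with all lattice points in the $u$-th dilate of a fixed simplex of dimension $2K-1$, and the claim is the convergence of Riemann sums.

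Put $\sigma_i=s_i/|K-i|$. Put $\sigma'_i=1/(K-i)$ for $i<K$, and $\sigma'_i=0$ for $i>K$. Then $f/u$ and $\operatorname{leap}/u$ converge in distribution to $\sum\sigma_i\theta_i$ and $\sum\sigma'_i\theta_i$. These two bounded variables therefore have the same law.

**The law determines the ratios.** Dirichlet's integral gives

$$\mathbb E\Big[\prod_i\theta_i^{\alpha_i}\Big]=\frac{(2K-1)!\,\prod_i\alpha_i!}{(2K-1+\sum_i\alpha_i)!}.$$

By the multinomial theorem,

$$\mathbb E\Big[\Big(\sum_i\sigma_i\theta_i\Big)^r\Big]=\binom{2K-1+r}{r}^{-1}\mathsf h_r(\sigma),$$

where $\mathsf h_r$ is the complete homogeneous symmetric polynomial. Hence $\mathsf h_r(\sigma)=\mathsf h_r(\sigma')$ for all $r$. Taking generating functions gives $\prod(1-\sigma_iy)=\prod(1-\sigma'_iy)$. Both lists have $2K$ entries, so $\sigma$ is a rearrangement of $\sigma'$. ∎

*Proof of Corollary 5.3.* Translating a fixed rainbow repeatedly changes only $g_0$, so (4) gives $s_0=h$. By Theorem 5.1, $h\ge1$. Theorem 5.2 then gives $h/K=1/j$ for a positive integer $j$, so $h$ divides $K$.

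Suppose that $h\ge2$. The ratio at $i=0$ is $h/K$, and the ratio at $i=2K$ is $0$. So the ratio $1/K$ occurs at an index with $0<|K-i|<K$, where $s_i=|K-i|/K$. This is not an integer, so the partner is not integer-linear. The existence statements are Theorems 4.1 and 4.3. ∎

## Appendix C: Proof of Theorem 5.1

### C.1 Reduction to Primitive Partitions

Put $F(z)=\sum_{M\ge0}N_{k+M,k}(q,t)z^M$. A statistic that ignores final singletons is a partner exactly when the sum of $z^{n-k}q^{\operatorname{skip}}t^f$, over all partitions in which $n$ is not a singleton, is $(1-z)F(z)$.

Call a partition *primitive* if neither $1$ nor $n$ is a singleton. A partition in which $n$ is not a singleton arises from a unique primitive partition by repeated translation. If $f$ is $h$-homogeneous, each translation multiplies the weight by $zt^h$. So for $h\ge0$, the $h$-homogeneous partners correspond to the statistics $f_0$ on primitive partitions that satisfy

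$$\sum_{\pi\text{ primitive}}z^{n-k}q^{\operatorname{skip}(\pi)}t^{f_0(\pi)}=P_h:=(1-z)(1-zt^h)F(z). \tag{8}$$

**Necessity.** Negative $h$ is impossible because statistics are nonnegative. The partitions of skip $0$ in $\mathsf{NC}(k+1,k)$ consist of two intervals, and their values of mag are $0,1,\dots,K$. So the coefficient of $z^1q^0$ in $P_h$ is $t+\dots+t^K-t^h$. Its coefficients are nonnegative only if $1\le h\le K$.

### C.2 Positivity

Let $1\le h\le K$. We realize $P_h$ as a Hilbert series.

Let $Z$ be the punctual Hilbert scheme of ideals $I\subset\mathbb C[\xi,\eta]$ of colength $k$ supported at the origin. Let $B$ be its tautological bundle, with fiber $\mathbb C[\xi,\eta]/I$. Give $\xi$ and $\eta$ the torus weights $t$ and $q$. We use two known facts.

- The projective scheme $Z$ is irreducible [4] and reduced [13, Section 2].
- The torus character of $H^0(Z,\operatorname{Sym}^MB)$ is $\langle\Delta_{\mathsf h_M}\mathsf e_k,\mathsf e_k\rangle$. This is the $S_k$-invariant part of [13, Theorems 2.2 and 3.18].

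By (1), this character is $N_{k+M,k}(q,t)$. Evaluation at the origin splits $B=\mathcal O_Z\oplus B'$, where $B'$ has fiber $(\xi,\eta)/I$. Since $\operatorname{Sym}^MB=\bigoplus_{j\le M}\operatorname{Sym}^jB'$, the ring

$$R=\bigoplus_{M\ge0}H^0(Z,\operatorname{Sym}^MB')$$

has Hilbert series $(1-z)F(z)$. It is the ring of regular functions on the total space $T$ of the dual of $B'$. This space is reduced and irreducible, so $R$ is a domain.

The monomial $\xi^h$ defines a section $s$ of $B'$, that is, an element of $R$ of weight $zt^h$. It is nonzero at the ideal $(\xi^k,\eta)$, because $h<k$. Multiplication by $s$ is therefore injective, and $R/sR$ has Hilbert series $P_h$.

### C.3 A Closed Form

Let $E$ be the span of the monomials in $\xi,\eta$ of degrees $1,\dots,K$. Every $I\in Z$ contains $(\xi,\eta)^k$, so $E$ generates $B'$. Thus $T$ is closed in $Z\times E^*$, and its projection to $E^*$ is proper. It follows that $R$, and hence $R/sR$, is a finitely generated module over the polynomial ring $\operatorname{Sym}E$.

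Present $R/sR$ as a quotient of a free module with $r$ homogeneous generators, and choose a monomial order. The standard monomials form a homogeneous basis of $R/sR$. They are indexed by a set

$$\mathcal A\subseteq\{1,\dots,r\}\times\mathbb N^{\dim E}$$

whose complement is a finite union of translated orthants. So $\mathcal A$ and its three degree functions are *definable*, meaning first-order definable in $(\mathbb Z,+,<)$.

Let $\mathcal A_{M,u}$ be the part of $\mathcal A$ of $z$-degree $M$ and $q$-degree $u$. Let $\mathcal P_{M,u}$ be the set of primitive partitions in $\mathsf{NC}(k+M,k)$ of skip $u$, each encoded by its arcs in order of left endpoint. Both are definable families of finite sets. At $t=1$ the series $P_h$ does not depend on $h$, so applying (8) to leap gives

$$|\mathcal P_{M,u}|=|\mathcal A_{M,u}|\qquad\text{for all }M,u.$$

Cluckers and Halupczok [8, Theorem 5.2.2] prove that two definable families of finite sets with equal cardinalities admit a definable family of bijections. Choose such a family $\mathcal P_{M,u}\to\mathcal A_{M,u}$, and let $f_0(\pi)$ be the $t$-degree of the image of $\pi$. Then $f_0$ is definable and satisfies (8).

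For any $\pi$, let $\bar\pi$ be the primitive partition obtained by deleting its initial and final singletons and relabeling. By Section C.1,

$$f(\pi)=h\,(v_1-1)+f_0(\bar\pi)$$

is an $h$-homogeneous partner. It is a definable function of the arc endpoints, so it is affine on each of finitely many definable pieces [8, Corollary 3.1.4]. By Presburger's quantifier elimination, these pieces are described by linear inequalities and congruences. Hence $f$ has a closed form. ∎
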